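\documentclass{article}
\usepackage{amsmath,amssymb}
\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\U{\mathcal U}
\def\HHT{\mathbf{HHT}}
\def\HD{\mathbf{HHT}^2+\mathrm{DCA}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\title{\bf Finite Proofs of Infinitary Formulas:\\ A Classification of Prefix Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrison, Lifschitz and Michael showed that if a first-order sentence is provable in their system $\HD$, then all its infinitary instances are valid in the logic of here-and-there. We determine for which quantifier prefixes the converse holds. Fix finitely many function constants that generate an infinite Herbrand universe, a prefix, and a positive bound on the arity of predicates, and either allow or exclude equality. The set of sentences of this form that have only valid instances is decidable, $\Sigma^0_1$-complete, $\Pi^0_2$-complete or $\Pi^1_1$-complete, and we say exactly when each case occurs. In the first two cases $\HD$ proves all these sentences. In the other two, no sound system with effectively checkable finite proofs does. For signatures with a function constant of arity at least two, we classify in the same way the strong equivalence of programs with conditional literals.
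\end{abstract}

\section{Introduction}\label{sec:intro}

When a logic program contains function symbols, its variables range over an infinite set of terms, and a rule with local variables stands for an infinitary propositional formula. Two such formulas are strongly equivalent exactly when their equivalence is valid in the infinitary logic of here-and-there, or ``HT-valid'' (Harrison et al.\ 2015).

Harrison, Lifschitz and Michael (2016) proposed to establish HT-validity by means of finite proofs. They associate with a first-order sentence a family of infinitary formulas, its instances. For example, the formulas
$$F_0\land\bigwedge_{i\geq0}(F_i\rar F_{i+1})\;\rar\;\bigwedge_{i\geq0}F_i$$
are instances of an induction axiom. They show that all instances of a sentence are HT-valid if the sentence is provable in a first-order system~$\HHT$, or in its second-order extension $\HD$.

Does the method always work? And where it fails, would a better deductive system succeed?

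We answer both questions for every class of sentences given by a quantifier prefix and a positive bound on the arity of predicates, with or without equality, assuming that finitely many function constants generate an infinite Herbrand universe. On each such class, either $\HD$ proves every sentence whose instances are all HT-valid, or no sound system with effectively checkable finite proofs can do so. The main theorem locates the boundary and gives the degree of unsolvability of every class.

Earlier completeness theorems concern a different semantics or use infinite proofs. Lifschitz, Pearce and Valverde (2007) axiomatized here-and-there over arbitrary universes. For programs with arithmetic, the finite system of Lifschitz (2021) is incomplete, and Fandinno and Lifschitz (2023) obtained completeness using rules with infinitely many premises. It is well known that Herbrand validity as a whole is not recursively enumerable (see Hinrichs and Genesereth 2006), and that strong equivalence is decidable for disjunctive programs without function symbols (Eiter et al.\ 2005).

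Our classification is a counterpart, for Herbrand interpretations, of the solution of the classical decision problem (B\"orger et al.\ 1997). Its boundary is different. Over arbitrary structures, a single quantifier suffices for undecidability if we have equality and either one binary or two unary function constants. Over Herbrand interpretations we find two decidable classes with equality and arbitrary predicates:
\begin{itemize}
\item validity for the prefixes $\forall^*\exists\forall$, with arbitrary function constants;
\item validity for the prefixes $\forall^*\exists\forall^*$, with function constants of arity at most one.
\end{itemize}
These two results take most of the work. The second is related to the theorem of Eiter, Gottlob and Gurevich (2000) that existential second-order sentences with first-order prefix $\exists^*\forall\exists^*$ define regular sets of finite strings. The other decidable cases rest on theorems of Rabin and Gurevich, and the lower bounds use familiar tiling problems.

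Section~\ref{sec:review} reviews instances and the deductive systems. The main theorem is stated in Section~\ref{sec:mt}, and its version for programs in Section~\ref{sec:prog}. Both are proved in Section~\ref{sec:proof}.

\section{Instances and Deductive Systems}\label{sec:review}

The definitions below are those of Harrison, Lifschitz and Michael (2016).

\subsection{Instances}

Infinitary formulas are built from propositional atoms, in finitely many stages, using implication and conjunctions and disjunctions of arbitrary sets. An {\sl HT-interpretation} is a Kripke model with two worlds $h<t$. A formula is {\sl HT-valid} if it holds at $h$ in every HT-interpretation.

We fix a first-order signature with countably many predicate constants of each arity and finitely many function constants, including an object constant~$a$. By $n$ we denote the largest arity of a function constant, and we assume that $n\geq1$. The set of ground terms is denoted by~$\U$.

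A {\sl substitution} assigns infinitary formulas of bounded rank to ground atoms. It turns a sentence into an infinitary formula, its {\sl instance}. Quantifiers become conjunctions and disjunctions over~$\U$, an equation between ground terms becomes $\top$ if the terms are identical and $\bot$ otherwise, and the other ground atoms are replaced by the formulas assigned to them.

We call a sentence {\sl valid} if all its instances are HT-valid. By the Lifting Lemma of the paper just cited, this amounts to the HT-validity of its instance under the identity substitution. In other words, a sentence is valid iff it holds in all two-world Kripke models over the Herbrand universe~$\U$.

\subsection{Deductive Systems}

The Clark Equality Theory, CET, says that function constants denote injective functions with disjoint ranges, and that $t\neq x$ for every term $t$ properly containing~$x$. The system $\HHT$ consists of intuitionistic logic with equality, CET, and the axioms
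$$F\lor(F\rar G)\lor\neg G,\qquad \exists x(F\rar\forall xF),\qquad x=y\lor x\neq y.$$
The system $\HD$ adds second-order quantifiers, comprehension, choice, and the domain closure axiom, which says that a predicate closed under all function constants holds everywhere. Every first-order sentence provable in it is valid.

\section{Main Theorem}\label{sec:mt}

A {\sl class} is given by a word $Q$ in the alphabet $\{\forall,\exists\}$, a number $p\geq1$, and the decision to allow or exclude equality. It consists of the prenex sentences with prefix $Q$ in which all predicate constants have arity at most~$p$, and which do not contain equality if it is excluded.

\head{Main Theorem.} {\sl Consider a class, and let $k$ be the number of existential quantifiers in its prefix~$Q$.
\begin{itemize}
\item[(a)] Validity in the class is decidable if $n=p=1$. It is also decidable if $k\leq1$ and at least one of the following holds: $n=1$; equality is excluded; at most one $\forall$ in $Q$ is preceded by an~$\exists$.
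\end{itemize}
If (a) does not apply, then validity in the class is
\begin{itemize}
\item[(b)] $\Sigma^0_1$-complete if $Q=\exists^k$, or if $k<n$ and $Q$ has the form $\forall^i\exists^k$, or if $k<n$ and equality is excluded;
\item[(c)] $\Pi^0_2$-complete if $k\geq n$ and $Q=\forall^i\exists^k$ with $i\geq1$;
\item[(d)] $\Pi^1_1$-complete in all remaining cases.
\end{itemize}
In case (a) all valid sentences of the class are provable in $\HD$, and in case (b) they are provable in $\HHT$.}

\medskip
The theorems of a system with effectively checkable finite proofs form a recursively enumerable set. Hence:

\head{Corollary.} {\sl If some sound system with effectively checkable finite proofs proves all valid sentences of a class, then so does $\HD$.}

\head{Example 1.} Let the function constants be $a$ and a unary~$s$. Sentences with unary predicates describe laws about sequences of infinitary formulas $F_i,G_i,\dots$, such as the law in the introduction. All valid laws of this kind have finite proofs. For doubly indexed families $F_{i,j}$, the same is true for the prefixes $\forall^*\exists\forall^*$, but not for $\forall\exists\exists$.

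\head{Example 2.} Let $f$ be binary. The sentence
$$\forall z\exists x\forall y\,\bigl(P(z)\rar\neg\neg P(x)\land\neg(x=f(y,y)\land P(y))\bigr)$$
falls under case (a). It is valid: take for $x$ a shortest term satisfying $P$ in the world~$t$, if there is one. It is not provable in $\HHT$, because CET has a model with an infinite sequence of elements satisfying $x_i=f(x_{i+1},x_{i+1})$. So $\HHT$ would not suffice in case (a).

\head{Example 3.} With the function constants $a$ and a binary $f$, no sound finite proof system is complete for the prefix $\forall\exists\exists$. If a ternary function constant is added to the signature, then $\HHT$ becomes complete for this prefix.

\section{Strong Equivalence of Programs}\label{sec:prog}

A {\sl literal} is an atomic formula, possibly an equation, or its negation. A {\sl conditional literal} is a formula $\forall\mathbf y(L_1\land\dots\land L_m\rar L)$, where the $L_i$ are literals and $L$ is a literal or~$\bot$. The variables $\mathbf y$ are {\sl local}. A {\sl rule} is a sentence $\forall\mathbf x(B\rar H)$, where $B$ is a conjunction of literals and conditional literals and $H$ is a possibly empty disjunction of atoms. The variables $\mathbf x$ are {\sl global}. A {\sl program} is a finite conjunction of rules.

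Programs $\Pi_1$ and $\Pi_2$ are {\sl strongly equivalent} if their instances under the identity substitution are. By the theorem of Harrison et al.\ (2015), this means that $\Pi_1\lrar\Pi_2$ is valid.

\head{Main Theorem for Programs.} {\sl Let $n\geq2$, $g\geq1$ and $l\geq0$. For programs with at most $g$ global variables in each rule and at most $l$ local variables in each conditional literal, strong equivalence is
\begin{itemize}
\item[(a)] decidable if $g=1$ and $l\leq1$;
\item[(b)] $\Sigma^0_1$-complete if $l=0$ and $2\leq g<n$;
\item[(c)] $\Pi^0_2$-complete if $l=0$ and $g\geq n$;
\item[(d)] $\Pi^1_1$-complete if $l\geq1$ and $g+l\geq3$.
\end{itemize}
If $\Pi_1$ and $\Pi_2$ are strongly equivalent, then $\Pi_1\lrar\Pi_2$ is provable in $\HD$ in case (a), and in $\HHT$ in case (b).}

\section{Proof of Main Theorem}\label{sec:proof}

Fix a function constant $f$ of arity~$n$. We write $s(x)$ for $f(x,a,\dots,a)$ and call the terms $s^i(a)$ {\sl numerals}. By $\mathbf Z_2$ we denote classical second-order arithmetic.

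\subsection{Reduction to Classical Logic}

We use the usual description of two-world models in classical logic (see Lin 2002). For each predicate constant $P$ take two copies $P^h$, $P^t$. The formula $F^t$ is obtained from $F$ by replacing each $P$ with $P^t$. The formula $F^h$ is defined by
$$P(\mathbf t)^h=P^h(\mathbf t)\land P^t(\mathbf t),\qquad (F\rar G)^h=(F^h\rar G^h)\land(F^t\rar G^t);$$
this translation leaves equations and $\bot$ unchanged and commutes with the other connectives and with quantifiers.

From now on, {\sl Herbrand model} means classical Herbrand model. A sentence $F$ is valid iff $\neg F^h$ has no Herbrand model. Conversely, a prenex sentence with matrix $M$ has no Herbrand model iff the sentence with the dual prefix and the matrix $\neg M$ is valid. So we will classify Herbrand satisfiability for the {\sl dual} prefixes, in which $k$ is the number of universal quantifiers.

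\head{Transfer Lemma.} {\sl Let $F$ be a first-order sentence.
\begin{itemize}
\item[(i)] If $F^h$ is true in all models of CET, then $F$ is provable in $\HHT$.
\item[(ii)] If $\mathbf Z_2$ proves that $\neg F^h$ has no Herbrand model, then $F$ is provable in $\HD$.
\end{itemize}}

\head{Proof.} Lifschitz, Pearce and Valverde (2007) proved that $\HHT$ without CET is complete for two-world Kripke models in which the worlds share their universe and their functions, and equality is identity. Together with compactness, this gives (i).

For (ii), work first in classical second-order logic with comprehension, CET and DCA, treating $P^h$ and $P^t$ as predicate variables. The least set containing $a$ and closed under $s$ satisfies the second-order Peano axioms, so it interprets $\mathbf Z_2$. Evaluation of codes of ground terms is definable by recursion. It is injective by CET and surjective by DCA. Thus the universe is provably isomorphic to the coded Herbrand universe, and $F^h$ is provable.

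Apply to this proof the negative translation with $F$ in the role of $\bot$, in the manner of Friedman (1978). That is, replace $\bot$ by $F$, and replace each atomic, disjunctive or existential subformula $A$ by $(A\rar F)\rar F$. This translation takes classical second-order logic with comprehension into its intuitionistic counterpart. The translations of the axioms of CET follow from CET, and the translation of DCA follows by applying DCA to the predicate $(p(x)\rar F)\rar F$. In the translation of $F^h$, substitute $P$ for $P^h$ and $\neg\neg P$ for $P^t$. The result $F'$ is a first-order theorem of $\HD$.

By the completeness theorem above, it remains to check that $F'$ fails at $h$ in any two-world model in which $F$ fails at~$h$. If $F$ fails at $t$ as well, then it acts as~$\bot$, and $F'$ says that $F$ holds at~$t$. If $F$ holds at $t$, then all translated formulas hold at $t$, and $A\rar F$ holds at $h$ iff $A$ does not. Translated formulas are then evaluated classically at~$h$, and $F'$ says that $F$ holds at~$h$. In both cases $F'$ fails.\hfill$\dashv$

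\subsection{Generic Terms}

If fewer than $n$ variables are available, then some ground terms behave like new constants. Similar uses of ground terms are discussed by Drabent (2016). For a set $G$ of new object constants, let $\U_G$ be the set of ground terms of the extended signature.

\head{Generic Terms Lemma.} {\sl Let $n\geq2$, let $G$ be countable, and let $S$ be a finite set of terms of the extended signature. There are terms $\hat c\in\U$ for $c\in G$, and an injection $\eta:\U\to\U_G$ whose range is closed under subterms, such that $\eta\hat c=c$ and
$$\eta\bigl(\hat t(\alpha_1,\dots,\alpha_m)\bigr)=t(\eta\alpha_1,\dots,\eta\alpha_m)$$
whenever $t\in S$ and fewer than $n$ of the $\eta\alpha_i$ lie outside~$G$. Here $\hat t$ is $t$ with every $c\in G$ replaced by~$\hat c$.}

\head{Proof.} Let $d$ exceed the heights of the terms in~$S$. For the $j$-th element $c$ of $G$, put
$$\hat c=f\bigl(s^{(jn+1)d}(a),\dots,s^{(jn+n)d}(a)\bigr).$$
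Call these terms generic. None is a proper subterm of another. Let $\eta$ replace each subterm $\hat c$ by~$c$. This map is injective, and its range is closed under subterms.

It suffices to show that a subterm $t'$ of $t$ which is neither a variable nor an element of $G$ does not take a generic value. If $t'$ contains an element of $G$ or a variable with a generic value, then its value has a generic proper subterm. Otherwise $t'$ has fewer than $n$ variables. But if the value of $t'=f(t_1,\dots,t_n)$ is the term displayed above, then $t_i$ contains a variable whose value has height in the interval $\bigl((jn+i-1)d,(jn+i)d\,\bigr]$. These $n$ variables are distinct.\hfill$\dashv$

\head{Herbrand Model Lemma.} {\sl Let $\Phi$ be a prenex sentence with $k$ universal quantifiers. It has a Herbrand model in each of the following cases:
\begin{itemize}
\item[(i)] $\Phi$ is universal and true in a model of CET;
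\item[(ii)] $n\geq2$, $k<n$, the prefix of $\Phi$ is $\exists^i\forall^k$, and $\Phi$ is true in a model of CET;
\item[(iii)] $n\geq2$, $k<n$, and $\Phi$ is equality-free and true in some structure.
\end{itemize}}

\head{Proof.} For (i) and (ii), pass to the substructure generated by the existential witnesses, and choose a generating set $G$ of least size. If two different terms over $G$ had the same value, then by CET some generator would equal a term in the other generators. So the substructure is isomorphic to one on~$\U_G$. In case (i), $G$ is empty. In case (ii), substitute the witnesses into $\Phi$ and pull the predicates back along~$\eta$.

For (iii), take a countable model and a homomorphism $e$ from $\U_G$ to it that maps $G$ onto its universe. Pull the predicates back along $e\circ\eta$. Every existential witness can be represented by a generic term, and for such choices $e\circ\eta$ commutes with all terms of~$\Phi$.\hfill$\dashv$

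\subsection{Lower Bounds}\label{sec:lower}

Assume that $n\geq2$ or $p\geq2$. We may then use binary predicates, because for $n\geq2$ we can write $P(f(x,y,a,\dots,a))$ for $P(x,y)$.

From a nondeterministic Turing machine one can compute a tiling system with a prescribed corner tile such that the tilings of the quadrant represent the infinite computations on the blank tape. Certain marked tiles appear in the first column exactly when the machine is in its initial state on the first cell. The existence of a tiling is $\Pi^0_1$-hard. The existence of a tiling with finitely many marks in the first column is $\Sigma^0_2$-hard, by reduction from the finiteness problem for recursively enumerable sets. The existence of a tiling with infinitely many such marks is $\Sigma^1_1$-hard (Harel 1986).

Represent each tile by a binary predicate, and let $R(y)$ say that the tile at $(a,y)$ is marked. Let $b(x)$ be $f(a,s(x),a,\dots,a)$ if $n\geq2$, and $x$ otherwise. Let $T(x,y)$ be the conjunction of the corner condition, the tiling conditions relating $(x,y)$ to $(s(x),y)$ and $(x,s(y))$, and
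$$K(b(x))\land L(x,b(x))\land\bigl(L(x,b(y))\rar L(x,b(s(y)))\bigr).$$
The sentence
\begin{equation}\label{grid}
\forall xy\,\bigl(N(a)\land(N(x)\rar N(s(x)))\land(N(x)\land N(y)\rar T(x,y))\bigr)
\end{equation}
has a Herbrand model iff there is a tiling. In the intended model, $N$ is the set of numerals, $K$ is its image under $b$, and $L$ consists of the pairs $(s^i(a),b(s^j(a)))$ with $i\leq j$. This gives the lower bound in case (b).

The universal closures of the formulas
\begin{equation}\label{num}
\begin{array}{l}
\neg A(f'(\mathbf x))\ \hbox{ for }f'\neq a,\qquad \neg N(f'(\mathbf x))\ \hbox{ for }f'\neq a,f,\\[2pt]
N(f(x_1,\dots,x_n))\rar N(x_1)\land A(x_2)\land\dots\land A(x_n),
\end{array}
\end{equation}
where $f'$ ranges over function constants, need $n$ variables and force all elements of $N$ to be numerals. They hold in the intended model with $A=\{a\}$. The conjunction of (\ref{grid}), (\ref{num}) and
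\begin{equation}\label{fin}
\exists z(N(z)\land I(z))\land\forall x\bigl(I(x)\rar I(s(x))\land\neg R(x)\bigr)
\end{equation}
has a Herbrand model iff some tiling has finitely many marks. This gives the lower bound in case (c).

For case (d), let $X(x,y)$ be $K(x)\rar N(y)\land R(y)\land\neg L(y,x)$. If $T$ holds for all pairs of numerals and $N$ contains only numerals, then $\forall x\exists yX$ forces infinitely many marks. If there are infinitely many marks, it holds in the intended model. In case (d) some $\forall$ precedes some $\exists$ in the dual prefix, and one of the following applies.

First, $k\geq\max(2,n)$. Use the conjunction of (\ref{grid}), (\ref{num}) and $\forall x\exists yX$. It is equality-free and can be written with the given prefix.

Second, equality is allowed, $n\geq2$ and $k\geq2$. Let $X'(x,y)$ be
$$X(x,y)\land\bigl(N(x)\rar x=a\lor(x=s(y)\land N(y))\bigr),$$
and use the conjunction of (\ref{grid}) and $\forall x\exists yX'$. By induction on terms, $N$ contains only numerals. In the intended model $K$ and $N$ are disjoint, so one witness $y$ is enough.

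Third, equality is allowed, $n\geq2$, and the dual prefix contains $\forall\exists\exists$. Write $\langle y,z\rangle$ for $f(s(y),s(z),a,\dots,a)$ and use
\begin{multline*}
\forall x\exists yz\,\Bigl(X'(x,y)\land C(\langle a,a\rangle)\land{}\\
\bigl(C(x)\rar x=\langle y,z\rangle\land T(y,z)\land C(\langle s(y),z\rangle)\land C(\langle y,s(z)\rangle)\bigr)\Bigr).
\end{multline*}
This forces $T$ for all pairs of numerals. In the intended model $C$ is the set of codes of such pairs, which is disjoint from $K$ and~$N$.

\subsection{Tests and Counting Principles}\label{sec:tests}

A {\sl test} for a sentence $\Phi$ consists of a relational monadic second-order sentence $\Theta$ and a number $b$ such that
\begin{itemize}
\item $\Phi$ has a Herbrand model iff $\Theta$ has a countable model of treewidth at most~$b$, and
\item the implication from left to right is provable in $\mathbf Z_2$.
\end{itemize}

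By coding tree decompositions as labeled binary trees, the condition on $\Theta$ and $b$ becomes a sentence of the monadic theory of two successors (Courcelle 1989), and that theory is decidable (Rabin 1969). Moreover, $\mathbf Z_2$ proves the complementation theorem for tree automata and the positional determinacy of parity games (Ko{\l}odziejczyk and Michalewski 2016). Each sentence of the theory is therefore provably equivalent to a statement about one finite parity game, so that $\mathbf Z_2$ proves all its true sentences. Consequently, {\sl given a test for $\Phi$, we can decide whether $\Phi$ has a Herbrand model, and if it has none then $\mathbf Z_2$ proves this.}

For the tests below, the model of $\Theta$ and its tree decomposition are obtained from a model of $\Phi$ using only arithmetical definitions, recursion on natural numbers and finite counting. These arguments, and the coding of tree decompositions, are available in $\mathbf Z_2$. So the second condition will need no separate proof.

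Below, {\sl bounded} means bounded by a number computable from $\Phi$, independently of the model and of the values of the initial existential variables. We use four elementary facts.

\head{Width.} Suppose that a graph of bounded degree becomes a forest when a bounded number of vertices is deleted. Suppose that every tuple of a relational structure on its vertices lies in the union of a fixed set of bounded size and some ball of bounded radius. Then the structure has bounded treewidth. Indeed, take a tree decomposition of the graph, replace each vertex in a bag by the ball around it, and add the fixed set to every bag.

\head{Gap.} Let $H$ be a computable function. For any partition of a set into a bounded number of classes, there is a bounded $N$ such that each class is either {\sl rare}, with at most $N$ elements, or {\sl frequent}, with more than $H(N)$ elements. Indeed, if there are more disjoint intervals $(N,H(N)]$ than classes, then one of them contains the size of no class.

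\head{Closure.} Suppose that each element of $\U$ puts at most $c\geq1$ marks on elements of~$\U$. Then every finite set $E_0$ is contained in a set $E$ of size at most $2|E_0|$ such that each element outside $E$ gets fewer than $2c$ marks from~$E$. Indeed, add offending elements one at a time. At every stage, $2c(|E|-|E_0|)\leq c|E|$.

\head{Representatives.} Every set $\mathcal F$ of $m$-tuples has a subset $\mathcal F_0$, of size bounded by a computable function of $m$ and $N$, with the following property. For each tuple in $\mathcal F$ there is a list of $N$ tuples from $\mathcal F_0$ which, in each coordinate, either all agree with the given tuple or are pairwise different.

This is the usual sunflower argument, by induction on~$m$. The case $m=0$ is trivial. If $\mathcal F$ contains $N$ tuples that pairwise differ in every coordinate, take them. Otherwise take a maximal family of such tuples. Every tuple in $\mathcal F$ agrees with a member of this family in some coordinate. So $\mathcal F$ is covered by fewer than $Nm$ sets with a constant coordinate, and the induction hypothesis applies to each.

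\subsection{Unary Function Constants}

\head{Unary Lemma.} {\sl Let $n=1$. A test can be computed for every sentence $\Phi$ that has only predicates of arity at most one or has the form $\exists\mathbf z\forall x\exists y_1\dots y_mM$ with $M$ quantifier-free.}

\head{Proof.} Let $\Theta$ say that the structure, with functions given by their graphs, is isomorphic to a Herbrand model of~$\Phi$. This is expressible in monadic second-order logic. Regard $\U$ as a forest of bounded degree, in which each term is adjacent to its immediate subterm. The first case is then immediate. In the second, we must turn a Herbrand model into one of bounded treewidth.

Fix values of $\mathbf z$, and for each value $\alpha$ of $x$ fix witnesses $y_1,\dots,y_m$. Let $d\geq1$ bound the heights of the terms in $M$, and let $D=(2m+1)d$. Join two of the variables $x,y_1,\dots,y_m$ if their values are at distance at most~$2d$. Variables in the component of $x$ are {\sl near} for $\alpha$, and the others are {\sl far}. A term is near or far if its variable is. Near terms have values within distance $D$ of $\alpha$, and a near and a far term never have the same value.

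The {\sl profile} of $\alpha$ records which variables are far, and the truth values of the atomic subformulas of $M$ and of all equations between terms of~$M$. For each profile, apply the representatives principle to the tuples of far witnesses, with a number $N\geq2$ specified below. Each $\alpha$ gets $N$ {\sl alternatives} to its far witnesses. Call a variable, and any term containing it, {\sl moving} for $\alpha$ if the alternatives are pairwise different in that coordinate.

Let $K$ consist of the entries of all representatives, the values of $\mathbf z$, and the object constants. Let $E_0$ be the set of elements within distance $D+d$ of~$K$. Let $V(\alpha)$ be the set of values of the terms of $M$ under the original witnesses for~$\alpha$. Let $\alpha'$ mark every element within distance $D$ of $V(\alpha')$. The number $c$ of these marks has a bound independent of~$N$. Extend $E_0$ to $E$ by the closure principle.

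Elements of $E$ keep their witnesses. Go through the other elements $\alpha$ one by one, and choose for each an alternative under which no moving term takes a value in
\begin{itemize}
\item $V(\alpha')$, where $\alpha'\in E$ marks $\alpha$, or $\alpha'$ is within distance $2D$ of~$\alpha$;
\item the set of values of terms under the alternative already chosen for some $\alpha'$ within distance $2D$ of~$\alpha$.
\end{itemize}
A forbidden value excludes at most one alternative for each moving term. So the number of excluded alternatives has a bound independent of $N$, and we take $N$ greater than this bound.

Consider an atomic subformula of $M$, or an equation between terms of $M$, under the witnesses chosen for~$\alpha\notin E$. If it has no moving term, then its instance has not changed. If it has no near term, then its instance is the same as for a representative with the same profile. In both cases its truth value in the original model is the one prescribed by the profile. An equation between a near and a moving term was false and remains false. So all equations keep their truth values. The remaining instances are atoms with both a near and a moving argument. Call them {\sl new} for~$\alpha$.

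An atom that is new for $\alpha$ is not an instance of a subformula of $M$ under the witnesses chosen for any $\alpha'\neq\alpha$. For suppose it is. If $\alpha'\in E$, then the near argument shows that $\alpha'$ marks $\alpha$, and the moving argument has a forbidden value. Let $\alpha'\notin E$. The near argument is at distance more than $d$ from $K$, so it is the value of a near term for~$\alpha'$ too. Hence $\alpha'$ is within distance $2D$ of~$\alpha$. The moving argument either lies in $V(\alpha')$ or is the value of a moving term for $\alpha'$. The first possibility was excluded by the choice for $\alpha$, and the second by the later of the two choices.

Two subformulas that have the same instance for $\alpha$ had the same instance before, since equations keep their truth values. It follows that the truth values prescribed by the profiles are consistent. Make true exactly the atoms prescribed to be true. The result is a Herbrand model of~$\Phi$. Each of its tuples lies in the union of a ball of radius $D$, the $d$-neighborhood of $K$, and the sets $V(\alpha)$ for $\alpha\in E$. The width principle applies.\hfill$\dashv$

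\subsection{Function Constants of Higher Arity}

In this section $n\geq2$, and $\Phi$ has the form
\begin{equation}\label{form}
\exists\mathbf z\bigwedge_{j=1}^r\forall x\exists y\,M_j
\end{equation}
with quantifier-free~$M_j$. We may assume that all predicates are unary, since tuples can be coded using~$f$. We may also assume that each $M_j$ is in negation normal form and contains no negated equations. For this, before coding tuples, replace $t\neq t'$ by $\neg\mathit{Eq}(t,t')$ with a new predicate, and add the conjunct $\forall x\,\mathit{Eq}(x,x)$.

There is a new difficulty here. A term built from $x$ and its witness is itself a value of $x$ and needs witnesses of its own. If we change a witness, we have to rebuild the model above all such terms.

A {\sl context} is a term with exactly one variable, which may occur several times. We write that variable as $\Box$, and regard a context as an injective function on ground terms. The context $\Box$ is {\sl trivial}. A {\sl subcontext} is a subterm containing the variable. A term is {\sl mixed} if its variables are exactly $x$ and~$y$.

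\head{Equation Lemma.} {\sl
\begin{itemize}
\item[(i)] Let $t$, $t'$ be different terms with variables among $x,y$. If $t=t'$ has solutions, then they all satisfy one equation $x=q$ or $y=q$, where $q$ is a subterm of $t$ or $t'$ that does not contain the variable on the left. In particular, an equation between different terms in a single variable has at most one solution.
\item[(ii)] If $u$, $u'$ are contexts and $u(x)=u'(y)$ has two solutions, then $u=u'\circ q$ for a subcontext $q$ of $u$, or $u'=u\circ q$ for a subcontext $q$ of~$u'$.
\item[(iii)] Let $u$ be a context and $t$ a mixed term not of the form $u(t')$. The pairs $(\alpha,\beta)$ for which $t(\alpha,\beta)$ is in the range of $u$ all have the same $\alpha$, or all have the same $\beta$, or all have the form $(w(\gamma),w'(\gamma))$ for two fixed contexts $w$, $w'$. Each of these contexts is a subcontext of $u$, a subterm of $t$, or a composition of the two.
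\end{itemize}}

\head{Proof.} For (i), look at a topmost position at which $t$ and $t'$ have different symbols.

For (ii), apply (i), and suppose by symmetry that the solutions satisfy $x=q$. The term $q$ is not ground, since there are two solutions. So $u(q(y))=u'(y)$ has two solutions and is an identity.

For (iii), assume that there is such a pair. If a position of $\Box$ in $u$ is also a position of $t$, with subterm $t'$, then apply (i) to $t=u(t')$. Otherwise the positions of $x$ and $y$ in $t$ are positions of $u$. Take for $w$ and $w'$ the subterms of $u$ at a position of $x$ and a position of~$y$. Each is ground or a subcontext.\hfill$\dashv$

\medskip
Given a finite set of contexts closed under subcontexts, call a nontrivial member a {\sl letter} if it is not the composition of two nontrivial members. Every member is a composition of letters. By (ii), the ranges of two different letters have at most one common element. Decompositions of this kind are known from work on one-variable clauses (Seidl and Verma 2008). The separation of rare and frequent elements in the next proof resembles the use of ``kings'' in two-variable logic (Gr\"adel et al.\ 1997).

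Given values for $\mathbf z$, let $S$ consist of $x$, $y$, and all terms and subterms occurring in $\Phi$, with these values substituted. Let $\mathcal C$ be the set of members of $S$ with exactly one variable, viewed as contexts, and let $\mathcal W=\{u\circ u':u,u'\in\mathcal C\}$. Both sets are closed under subcontexts. A pair of ground terms is {\sl linked} if it has the form $(w(\gamma),w'(\gamma))$ with $w,w'\in\mathcal W$.

\head{Witness Lemma.} {\sl If $\Phi$ has a Herbrand model, then there are a Herbrand model, values for $\mathbf z$, and a set $K$ of bounded size such that for all $\alpha$ and $j$, the formula $M_j(\alpha,\beta)$ holds for some $\beta$ that belongs to $K$ or forms a linked pair with~$\alpha$.}

\head{Proof.} Fix a model, values for $\mathbf z$, and witnesses $y_j(\alpha)$.

\smallskip\noindent{\sl Step 1: unlinked pairs.} By the Equation Lemma there is a set $K_0$ of bounded size such that, for every unlinked pair $(\alpha,\beta)$ with $\alpha,\beta\notin K_0$,
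\begin{itemize}
\item[(U1)] different members of $S$ have different values at $(\alpha,\beta)$;
\item[(U2)] if $t\in S$ is mixed and $t(\alpha,\beta)$ is in the range of $u\in\mathcal C$, then $t$ has the form~$u(t')$.
\end{itemize}

\noindent{\sl Step 2: kings and modes.} The {\sl kind} of $\beta$ records which predicates of $\Phi$ hold for $u(\beta)$, for each $u\in\mathcal C$. Apply the gap principle to kinds, with a function $H$ specified in Step~6, to obtain~$N$. The elements of rare kinds and the elements of $K_0$ are {\sl kings}. Choose $H(N)$ elements of each frequent kind and call them {\sl pawns}.

Define the {\sl $j$-mode} of $\alpha$ as follows. If $(\alpha,y_j(\alpha))$ is linked, it is a pair $(w,w')\in\mathcal W^2$ showing this. Otherwise, if $y_j(\alpha)$ is a king, it is the pair $(\Box,y_j(\alpha))$. Modes of these two forms are {\sl bound}. If $\alpha$ has a bound $j$-mode $(w,w')$, then $\alpha=w(\gamma)$ for a unique $\gamma$, and $y_j(\alpha)=w'(\gamma)$. In the remaining case the mode is {\sl free} and records the kind of $y_j(\alpha)$, which is frequent.

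\smallskip\noindent{\sl Step 3: letters.} Let $S'$ be the set of terms $t(w,w')$, where $t\in S$, and either $(w,w')\in\mathcal W^2$, or $w=\Box$ and $w'$ is a king. The contexts in $S'$ include $\mathcal W$ and are closed under subcontexts. From now on, letters are the letters of this set. A mixed term of $S$ is {\sl prime} if it does not have the form $\ell(t')$ for a letter~$\ell$. Every mixed term of $S$ is obtained from a prime by applying letters.

Call the following ground terms {\sl special}: the kings; the ground members of $S'$; the solutions of equations between different members of $S'$; and all $\alpha$ such that $\ell(\alpha)$ is in the range of $\ell'$ for two different letters $\ell$,~$\ell'$. Their number is bounded.

A {\sl root} is a ground term that is not in the range of any letter. Its {\sl tree} consists of all terms obtained from it by applying letters. If $\alpha$ is not special, then $\ell(\alpha)$ determines both $\ell$ and~$\alpha$. So for each $\zeta$ there is at most one root from which $\zeta$ can be reached without passing through a special term before~$\zeta$. We call it the {\sl root of}~$\zeta$.

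\smallskip\noindent{\sl Step 4: types.} The {\sl color} of $\alpha$ records the predicates of $\Phi$ that hold for it, its modes, and whether it is special. A {\sl move} is a letter, or a function
$$m_j:\alpha\mapsto m(\alpha,y_j(\alpha))$$
for a prime~$m$. All moves are injective. Let $R$ exceed the depth of every variable occurrence in $S\cup S'$. The {\sl type} of $\alpha$ records the color of $u(\alpha)$ for each sequence $u$ of at most $R$ moves. The number of types is bounded.

Apply the gap principle to types. Choose the gap so that a frequent type has more elements than there are special terms, and more than there are terms that some move sends to a rare type. By injectivity, no term reached from an element of a frequent type in at most $R$ moves is special. Call $\alpha$ {\sl regular} if it and its images under all moves have frequent types. Every frequent type has a regular element, and the number of irregular terms is bounded.

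\smallskip\noindent{\sl Step 5: exceptions.} Let $E_0$ consist of the special terms, the irregular terms, the pawns, and every ground term $\alpha$ such that
\begin{itemize}
\item[(E1)] for some prime $m$ and letter $\ell$, the term $m(\alpha,\beta)$ is in the range of $\ell$ for more than one $\beta$; or
\item[(E2)] for two different primes, $m(\alpha,\beta)=m'(\alpha,\beta)$ for more than one $\beta$; or
\item[(E3)] for some prime $m'$ and pawn $\beta'$, the term $\alpha$ occurs in $m'(x,\beta')$ at a position at which $x$ occurs in some prime.
\end{itemize}
By the Equation Lemma, the size of $E_0$ is bounded.

Let $\alpha'$ put a mark on $\alpha$ for each $t\in S$, each $j$, and each prime $m$ such that the root of $t(\alpha',y_j(\alpha'))$ has the form $m(\alpha,\beta)$. Thus $\alpha'$ puts at most $c=r|S|^2$ marks, and each mark determines~$\beta$. Extend $E_0$ to $E$ by the closure principle, and put
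$$Z=\{t(\alpha',y_j(\alpha')):\alpha'\in E,\ t\in S,\ 1\leq j\leq r\}\supseteq E.$$
A root is {\sl clean} if its tree is disjoint from~$Z$. Since $Z$ contains all special terms, a root that is not clean is the root of an element of~$Z$. Hence for $\alpha\notin E$ there are fewer than $2c$ terms $\beta$ such that some $m(\alpha,\beta)$, with $m$ prime, is a root that is not clean.

The trees of clean roots contain no special terms. They are therefore pairwise disjoint, and $\ell(\alpha)$ belongs to such a tree iff $\alpha$ does.

\smallskip\noindent{\sl Step 6: the new model.} Go through $\U$ in order of size. We will define a map $\pi:\U\to\U$ and declare some clean roots, and their trees, {\sl active}. On reaching $\alpha$, first define $\pi\alpha$:
\begin{itemize}
\item if $\alpha$ is an active root $m(\alpha',\beta_j(\alpha'))$, take a regular term of the type of $m_j(\pi\alpha')$;
\item if $\alpha=\ell(\alpha')$ with $\alpha'$ in an active tree, take a regular term of the type of $\ell(\pi\alpha')$;
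\item otherwise put $\pi\alpha=\alpha$.
\end{itemize}
Then, if $\alpha\notin E$, treat in turn each $j$ for which the $j$-mode of $\pi\alpha$ is free. Choose a pawn $\beta_j(\alpha)$, of the kind recorded in that mode, such that the terms $m(\alpha,\beta_j(\alpha))$ for primes $m$ are clean roots, different from each other and from all roots activated so far. Activate these roots.

The activated roots are larger than $\alpha$, so they have not been reached yet. By induction, $\pi\alpha$ is regular for all $\alpha\notin E$, so the types required in the first two clauses are frequent.

We must check that a suitable pawn exists. By (E1), (E2) and Step~5, the requirement that the terms be distinct clean roots excludes at most $|S||S'|+|S|^2+2c$ pawns. Suppose next that $m(\alpha,\beta)=m'(\alpha',\beta')$ is a root activated earlier, and consider a position of $x$ in~$m$. It is not strictly below a position of $x$ in $m'$, because $\alpha'$ is no larger than~$\alpha$. It is not incomparable with all those positions, by (E3). So it is at or above one of them, and $\alpha'$ is determined by $\alpha$, $m$ and~$m'$. There are at most $r$ possibilities for $\beta'$. This excludes at most $r|S|^2$ more pawns.

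The total is bounded by a computable function of $N$, because $|S'|$ is bounded in terms of the number of kings. We let $H$ exceed that function.

In the new model, a predicate holds for $\alpha$ iff it holds for $\pi\alpha$ in the old model. The values of $\mathbf z$ are unchanged.

\smallskip\noindent{\sl Step 7: verification.} For every $\alpha$ and every letter $\ell$, the terms $\pi(\ell(\alpha))$ and $\ell(\pi\alpha)$ have the same type. By induction on $i\leq R$, if $u$ is a composition of $i$ letters, then the types of $\pi(u(\alpha))$ and $u(\pi\alpha)$ agree on sequences of at most $R-i$ moves. In particular,
\begin{equation}\label{color}
\pi(u(\alpha))\hbox{ and }u(\pi\alpha)\hbox{ have the same color.}
\end{equation}
Let $K$ consist of the kings, the pawns, and the terms $y_j(\alpha)$ for $\alpha\in E$. Fix $\alpha$ and~$j$. If $\alpha\in E$, then the old witness works, since $\pi$ is the identity on~$Z$. Let $\alpha\notin E$.

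Suppose that the $j$-mode of $\pi\alpha$ is free. Compare $(\alpha,\beta_j(\alpha))$ in the new model with $(\pi\alpha,y_j(\pi\alpha))$ in the old one. Each $t\in S$ satisfies the same predicates in both cases. If $t$ is ground, then it is special and fixed by~$\pi$. If it contains only $x$, use (\ref{color}). If it contains only $y$, then its value lies outside the active trees, as the pawn does, and the two witnesses have the same kind. If it is mixed, use (\ref{color}) and the definition of $\pi$ on active roots. By (U1), the only equations of $M_j$ true at the old pair are identities. Since equations occur only positively, $M_j(\alpha,\beta_j(\alpha))$ holds.

Suppose that the $j$-mode of $\pi\alpha$ is a bound mode $(w,w')$. If $\alpha$ is outside the active trees, then so are $\gamma=w^{-1}(\alpha)$ and the values at $\gamma$ of all members of~$S'$. The old witness works.

It remains to consider a bound mode when $\alpha=\ell'_1\cdots\ell'_q(\rho)$ for an active root $\rho=m(\alpha',\beta_{j'}(\alpha'))$. Write $w=\ell_1\cdots\ell_e$ as a composition of letters. We claim that $e\leq q$ and $\ell_i=\ell'_i$ for all $i\leq e$.

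Let $i=\min(e,q)$. Put $\delta=\pi(\ell'_{i+1}\cdots\ell'_q(\rho))$ if $e\leq q$, and $\delta=m_{j'}(\pi\alpha')$ otherwise. In both cases $\delta$ has a frequent type, and by (\ref{color}) the term $\ell'_1\cdots\ell'_i(\delta)$ has the color of $\pi\alpha$. That term is therefore in the range of~$w$. No special term occurs on the way to it from $\delta$, so $\ell_1=\ell'_1,\dots,\ell_i=\ell'_i$. If $e>q$, then $\delta$ is in the range of a nontrivial subcontext of $w$, and hence of a nontrivial member of~$\mathcal C$. But $\pi\alpha'$ is not special, its $j'$-mode is free, and $m$ is prime. This contradicts (U2), and the claim is proved.

Thus $\alpha=w(\gamma)$ for some $\gamma$ in the active tree. By (\ref{color}), $w(\pi\gamma)$ has the $j$-mode $(w,w')$, so $M_j(w(\pi\gamma),w'(\pi\gamma))$ holds in the old model. Each member of $S'$ satisfies the same predicates at $\gamma$ in the new model as at $\pi\gamma$ in the old one. Since $\pi\gamma$ is not special, the only equations between members of $S'$ that it satisfies are identities. So $w'(\gamma)$ is a witness of the required form.\hfill$\dashv$

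\head{Higher Arity Lemma.} {\sl Let $n\geq2$. A test can be computed for every sentence of the form (\ref{form}).}

\head{Proof.} Extend $\mathbf z$ by variables for the elements of~$K$. By the Witness Lemma, $\Phi$ has a Herbrand model iff the sentence
\begin{equation}\label{onevar}
\exists\mathbf z\bigwedge_{j}\forall x\bigvee_{(w,w')}\exists v\,\bigl(x=w(v)\land M_j(w(v),w'(v))\bigr)
\end{equation}
has one. Here $w$ ranges over $\mathcal W$, written with the variables $\mathbf z$, and $w'$ ranges over $\mathcal W$ and the added variables. Let $\mathcal T$ consist of the variables $\mathbf z$ and all terms and subterms of (\ref{onevar}) other than~$x$. Their variables are among $v$ and~$\mathbf z$.

A {\sl diagram} is a countable set $V$ with unary predicates and a partial operation for each function constant. The operations must be injective and have disjoint ranges, and the relation ``is an argument of'' must be well-founded. Let $\Theta$ say that the structure is a diagram with elements $\mathbf z$ and $\rho$ such that
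\begin{itemize}
\item all terms in $\mathcal T$ are defined for all values of~$v$;
\item the part of (\ref{onevar}) following $\exists\mathbf z$ is true;
\item $\rho$ is not a value of any operation, and cannot be reached from $\mathbf z$ by passing to arguments zero or more times.
\end{itemize}
This is a monadic second-order sentence about the graphs of the operations.

Take a Herbrand model of (\ref{onevar}), with values $\mathbf c$ for~$\mathbf z$. Keep the equation $f'(\alpha_1,\dots,\alpha_m)=\alpha$ in the graph of $f'$ only if $\alpha=t(\beta,\mathbf c)$ for some $\beta$ and some $t\in\mathcal T$ that is not a variable. The proof of the Generic Terms Lemma gives arbitrarily large terms that are not of this form, and one of them can serve as~$\rho$. So we have a model of~$\Theta$.

To bound its treewidth, take the letters of the set of contexts $t(\Box,\mathbf c)$, $t\in\mathcal T$, and join each $\alpha$ to each $\ell(\alpha)$. This graph has bounded degree. After the boundedly many common values of different letters are deleted, every vertex has at most one smaller neighbor, so the graph becomes a forest. Each tuple that we kept consists of values of terms from $\mathcal T$ without $v$, and of elements at bounded distance from one~$\beta$. The width principle applies.

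Conversely, let $V$ be a countable model of $\Theta$, with elements $\mathbf c$ and~$\rho$. Identify $V$ with a subset of $\U_G$ closed under subterms, where $G$ is the set of its elements that are not values of operations. Then $\rho\in G$, and $\rho$ does not occur in~$\mathbf c$. Let $\mathcal D$ be the set of nontrivial contexts $t(\Box,\mathbf c)$, $t\in\mathcal T$. The set $V$ is closed under them.

Define $\pi$ on $\U_G$ recursively. It is the identity on~$V$. It sends to $\rho$ every term outside $V$ that is not in the range of a member of~$\mathcal D$. On all other terms it commutes with the outermost function constant. By induction on $t\in\mathcal T$,
$$\pi(t(\beta,\mathbf c))=t(\pi\beta,\mathbf c).$$
Every $\alpha\notin V$ has the form $u(\delta)$, where $u$ is a composition of members of $\mathcal D$ and $\pi\delta=\rho$. So $\pi\alpha=u(\rho)\in V$. Pull the predicates back along~$\pi$.

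We check (\ref{onevar}) for such an $\alpha$ and a given~$j$. In $V$ we have $u(\rho)=w(\gamma)$ and $M_j(w(\gamma),w'(\gamma))$ for some $\gamma$, $w$,~$w'$. Let $\gamma'$ be obtained from $\gamma$ by substituting $\delta$ for~$\rho$. This substitution does not affect $\mathbf c$. Hence $\alpha=w(\gamma')$, and the equations true at $\gamma$ are true at~$\gamma'$. Also $w(\pi\gamma')=\pi\alpha=w(\gamma)$, so that $\pi\gamma'=\gamma$, and the terms in $\mathcal T$ satisfy the same predicates at $\gamma'$ as at~$\gamma$. Therefore $M_j(w(\gamma'),w'(\gamma'))$ holds.

So (\ref{onevar}) has a model on $\U_G$. Apply the Generic Terms Lemma to the terms $t(v,\mathbf c)$, which have fewer than $n$ variables, and pull this model back along~$\eta$. The value of $v$ required for $\eta\alpha$ is a subterm of $\eta\alpha$, and so lies in the range of~$\eta$. The result is a Herbrand model of (\ref{onevar}).\hfill$\dashv$

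\subsection{Completing the Proofs}

\noindent{\bf Proof of the Main Theorem.} Let $\Phi$ be $\neg F^h$, written with the prefix dual to that of~$F$.

In case (b), if $F$ is valid, then by the Herbrand Model Lemma $\Phi$ is false in all models of CET. By the Transfer Lemma, $F$ is provable in $\HHT$. In particular, validity is $\Sigma^0_1$. In case (c), $F$ is valid iff all results of substituting ground terms for its universal variables are valid. These sentences are existential, so validity is $\Pi^0_2$. In all cases validity is $\Pi^1_1$. The matching lower bounds were proved in Section~\ref{sec:lower}.

Consider case (a). If $n\geq2$ and equality is excluded, then $k<n$, and $\Phi$ has a Herbrand model iff it is satisfiable. So valid sentences are provable in $\HHT$. Decidability follows from Gurevich's theorem that satisfiability is decidable for equality-free $\exists^*\forall\exists^*$ sentences with arbitrary function constants (B\"orger et al.\ 1997, Chapter~6). In the other subcases, the Unary Lemma or the Higher Arity Lemma gives a test for~$\Phi$. By Section~\ref{sec:tests}, validity is decidable, and by part (ii) of the Transfer Lemma, valid sentences are provable in $\HD$.\hfill$\dashv$

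\head{Proof of the Main Theorem for Programs.} For the body $B$ of a rule, each of $B^h$ and $B^t$ is equivalent to a formula with prefix $\forall^l$, because universal quantifiers distribute over conjunction. So each translation of a rule is a conjunction of $\forall^g\exists^l$ sentences. Hence $\neg(\Pi_1\lrar\Pi_2)^h$ is equivalent to a finite disjunction, each member of which is a conjunction of $\forall^g\exists^l$ sentences and one $\exists^g\forall^l$ sentence. For $g=1$ and $l\leq1$ these members have the form (\ref{form}). For $l=0$ they have the prefix $\exists^g\forall^g$. The upper bounds and the provability claims follow as above.

For the lower bounds, note that rules with the head $\bot$ depend only on the world~$t$. A sentence $\forall\mathbf x\exists\mathbf y(C_1\lor\dots\lor C_m)$, where each $C_i$ is a conjunction of literals, is classically equivalent to the rule
$$\forall\mathbf x\Bigl(\bigwedge_i\forall\mathbf y(C_i\rar\bot)\rar\bot\Bigr).$$
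This rule is strongly equivalent to $\top\rar\bot$ iff the sentence has no Herbrand model. The sentences of Section~\ref{sec:lower} with prefixes $\forall\forall$, $\forall\forall\exists$ and $\forall\exists\exists$ now give (b) and (d). For (c), let $\Pi$ express (\ref{grid}), (\ref{num}) and the second conjunct of (\ref{fin}) in this way, and compare $\Pi$ with $\Pi\land\forall z(N(z)\land I(z)\rar\bot)$.\hfill$\dashv$

\section{Conclusion}

Over a finitely generated infinite Herbrand universe, we have found all classes, given by a prefix, a bound on predicate arity and the presence or absence of equality, on which the soundness theorem of Harrison, Lifschitz and Michael has a converse. Stronger axioms can prove additional valid sentences, but no sound effective extension of $\HD$ is complete on any additional class of this kind.

The classification concerns sentences all of whose instances are HT-valid. It does not cover signatures with infinitely many function constants, or programs with arithmetic and aggregates. We have also not determined the computational complexity of the decidable classes. The bounds on treewidth given by our proofs are very large, and better ones would be needed for a practical procedure.

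\begin{thebibliography}{99}

\bibitem{bgg} {\sc B\"orger, E., Gr\"adel, E., and Gurevich, Y.} 1997. {\em The Classical Decision Problem}. Springer.

\bibitem{cou} {\sc Courcelle, B.} 1989. The monadic second-order logic of graphs, II: Infinite graphs of bounded width. {\em Mathematical Systems Theory 21}, 187--221.

\bibitem{dra} {\sc Drabent, W.} 2016. On definite program answers and least Herbrand models. {\em Theory and Practice of Logic Programming 16}, 4.

\bibitem{eftw} {\sc Eiter, T., Fink, M., Tompits, H., and Woltran, S.} 2005. Strong and uniform equivalence in answer-set programming: Characterizations and complexity results for the non-ground case. In {\em Proceedings of AAAI}, 695--700.

\bibitem{egg} {\sc Eiter, T., Gottlob, G., and Gurevich, Y.} 2000. Existential second-order logic over strings. {\em Journal of the ACM 47}, 1, 77--131.

\bibitem{fl} {\sc Fandinno, J. and Lifschitz, V.} 2023. Omega-completeness of the logic of here-and-there and strong equivalence of logic programs. In {\em Proceedings of KR}.

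\bibitem{fri} {\sc Friedman, H.} 1978. Classically and intuitionistically provably recursive functions. In {\em Higher Set Theory}, Lecture Notes in Mathematics 669. Springer.

\bibitem{gkv} {\sc Gr\"adel, E., Kolaitis, P., and Vardi, M.} 1997. On the decision problem for two-variable first-order logic. {\em Bulletin of Symbolic Logic 3}, 1, 53--69.

\bibitem{harel} {\sc Harel, D.} 1986. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. {\em Journal of the ACM 33}, 1, 224--248.

\bibitem{hlm} {\sc Harrison, A., Lifschitz, V., and Michael, J.} 2016. Proving infinitary formulas. {\em Theory and Practice of Logic Programming 16}. arXiv:1608.01626.

\bibitem{hlpv} {\sc Harrison, A., Lifschitz, V., Pearce, D., and Valverde, A.} 2015. Infinitary equilibrium logic and strong equivalence. In {\em Proceedings of LPNMR}, 398--410.

\bibitem{hg} {\sc Hinrichs, T. and Genesereth, M.} 2006. Herbrand logic. Technical report, Stanford University.

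\bibitem{km} {\sc Ko{\l}odziejczyk, L. and Michalewski, H.} 2016. How unprovable is Rabin's decidability theorem? In {\em Proceedings of LICS}. arXiv:1508.06780.

\bibitem{lif} {\sc Lifschitz, V.} 2021. Here and there with arithmetic. {\em Theory and Practice of Logic Programming 21}. arXiv:2108.03187.

\bibitem{lpv} {\sc Lifschitz, V., Pearce, D., and Valverde, A.} 2007. A characterization of strong equivalence for logic programs with variables. In {\em Proceedings of LPNMR}, 188--200.

\bibitem{lin} {\sc Lin, F.} 2002. Reducing strong equivalence of logic programs to entailment in classical propositional logic. In {\em Proceedings of KR}.

\bibitem{rab} {\sc Rabin, M.} 1969. Decidability of second-order theories and automata on infinite trees. {\em Transactions of the American Mathematical Society 141}, 1--35.

\bibitem{sv} {\sc Seidl, H. and Verma, K.} 2008. Flat and one-variable clauses: Complexity of verifying cryptographic protocols with single blind copying. {\em ACM Transactions on Computational Logic 9}, 4.

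\end{thebibliography}

\end{document}
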